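\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Rank Thresholds for Reachability in Infinite Dimensional\\
Unital Quantum Systems with Switchable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
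By a theorem of vom Ende, Dirr, Keyl and Schulte-Herbr\"uggen, a quantum system with a
switchable, non-zero, compact normal noise term approximately reaches every state majorized by
the initial one, provided its Hamiltonian part is strongly operator controllable. We show that
this hypothesis cannot be relaxed to the Lie algebra rank condition, to controllability of all
states up to a given rank, or to both together. For every $n$ we construct a bounded
half-infinite chain, with one control of unrestricted amplitude and one dephasing term on its
first $n$ sites, which satisfies the rank condition and approximately reaches all states
majorized by $\rho_0$ \emph{if and only if $\rho_0$ has rank at most $n$}. For every $\rho_0$, the
Hausdorff distance in trace norm between the reachable and the majorized states is exactly
$2\sum_{j>n}\lambda_j(\rho_0)$. In particular, the hierarchy of controllability notions indexed
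by rank, which stops at rank two in finite dimensions, is strict at every level. We also show
that for bounded Hamiltonians the rank condition is necessary for strong operator
controllability, contrary to a conjecture of the same authors.
\end{abstract}

\section{Introduction and Overview}

\subsection{Switchable Noise and Unitary Controllability}

Let $\cH$ be a separable, infinite dimensional complex Hilbert space and $\mathbb D(\cH)$ its set
of density operators. For a compact operator $C\ge0$ we write
$\lambda_1(C)\ge\lambda_2(C)\ge\dots$ for its non-zero eigenvalues, followed by zeros if the rank
is finite. A state $\rho$ is \emph{majorized} by $\rho_0$, written $\rho\prec\rho_0$, if
$\sum_{j\le k}\lambda_j(\rho)\le\sum_{j\le k}\lambda_j(\rho_0)$ for all $k$. The same symbol is
used for non-negative sequences of equal sum, after decreasing rearrangement. Closures and
distances of states refer to the trace norm $\|\cdot\|_1$. Scalar products are antilinear in the
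first argument, $\Ad_U:=U(\cdot)U^\dagger$, and $\ad_H:=[H,\cdot\,]$.

We study the Markovian control system $\Sigma_V$ given by
\begin{equation}\label{eq:system}
\dot\rho=-i\Big[H_0+\sum_{j=1}^m u_j(t)H_j,\rho\Big]-\gamma(t)\Gamma_V(\rho),\qquad
\Gamma_V(\rho):=\tfrac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger .
\end{equation}
The controls $u_j(t)\in\R$ and $\gamma(t)\in\{0,1\}$ are piecewise constant, with no bound on the
$u_j$. The Hamiltonians are selfadjoint, and $H_1,\dots,H_m$ are bounded. Setting $\gamma\equiv0$
gives the closed system $\Sigma_0$. For either system $\Sigma$, let $\reach_\Sigma(\rho_0)$ be the
set of states reachable from $\rho_0$, and let $\reach^{\ge T}_\Sigma(\rho_0)$ be the set of those
reachable by controls of duration at least $T$.

In finite dimensions, suitable unital noise together with full unitary control gives approximate
access to all majorized states \cite{BWS,SAZ,MEDS}. Vom Ende, Dirr, Keyl and
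Schulte-Herbr\"uggen \cite[Thm.~1]{EDKS} proved the infinite dimensional version: if $V\neq0$ is
compact and normal, and if $\Sigma_0$ is \emph{strongly operator controllable}, meaning that its
propagators are strongly dense in the unitary group, then
\begin{equation}\label{eq:maj}
\overline{\reach_{\Sigma_V}(\rho_0)}=\{\rho\in\mathbb D(\cH)\mid\rho\prec\rho_0\}
\end{equation}
for every $\rho_0$. The hypothesis on $\Sigma_0$ requires steering arbitrarily many vectors at
once. Finite dimensional theory suggests two more economical substitutes.

The first, for bounded $H_0$, is the \emph{Lie algebra rank condition}
\begin{equation}\label{eq:larc}
\overline{\langle iH_0,\dots,iH_m,i\mathbf 1\rangle_{\rm Lie}}^{\,s}=\mathfrak u(\cH),
\end{equation}
where $\mathfrak u(\cH)$ consists of the bounded skew-adjoint operators and the closure is strong.
In \cite[Sec.~1.2]{EDKS} this condition is stated to be sufficient for strong operator
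controllability and conjectured not to be necessary. Up to global phases, it is indeed sufficient
if $H_0$ has an orthonormal eigenbasis, because recurrence then allows one to reverse the drift.
This is due to Keyl \cite{Keyl}, who also points out that the reachable semigroup need not be a
group in general.

For the second, call $\Sigma_0$ \emph{controllable up to rank $n$} if $\reach_{\Sigma_0}(\rho_0)$
is dense in the unitary orbit of $\rho_0$ whenever $\rank\rho_0\le n$. In finite dimensions, rank
one leaves only the unitary and the symplectic Lie algebras \cite{AD}, so rank two already implies
every rank. In infinite dimensions, the spectral criteria of \cite{BCCS,Keyl} give all ranks at
once. Lonigro \cite[Thm.~1]{Lon} recently showed that rank one implies strong operator
controllability if $H_0$ has an eigenbasis and the controls are rank-one projections.

Less is known for continuous spectrum, which \cite{EDKS} names as the next case to understand.
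There are results on steering bound states \cite{Mir}, systems in which all pure states can be
steered \cite{BP}, and systems in which controllability is lost through escape to infinity
\cite[Prop.~3]{Lon}. We are not aware of an earlier system that is controllable up to rank two
but not up to every rank.

\subsection{Main Result}

Every rank occurs as a threshold, and the loss above the threshold can be computed exactly.

\begin{thm}\label{thm:main}
For every $n\in\N$ there exist a bounded Jacobi matrix $H_0$ on $\cH=\ell^2(\N)$ and a real
diagonal matrix $H_1$, supported on the first $n$ sites, such that the system \eqref{eq:system}
with $m=1$ and $V=H_1$ has the following properties. Here $\rho_0\in\mathbb D(\cH)$ is arbitrary.
\begin{itemize}
\item[(a)] The rank condition \eqref{eq:larc} holds.
\item[(b)] Every state in $\overline{\reach_{\Sigma_V}(\rho_0)}$ is majorized by $\rho_0$, and
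\[
\sup_{\rho\prec\rho_0}\ \dist\big(\rho,\reach_{\Sigma_V}(\rho_0)\big)=2\sum_{j>n}\lambda_j(\rho_0).
\]
Thus \eqref{eq:maj} holds if and only if $\rank\rho_0\le n$.
\item[(c)] The closed system satisfies
\[
\sup_{U\text{ unitary}}\ \dist\big(U\rho_0U^\dagger,\reach_{\Sigma_0}(\rho_0)\big)
=2\sum_{j>n}\lambda_j(\rho_0).
\]
Thus it is controllable up to rank $n$, but on no unitary orbit of higher rank.
\item[(d)] For every compact $C\ge0$ and for $\Sigma\in\{\Sigma_0,\Sigma_V\}$,
\[
\lim_{T\to\infty}\ \sup\big\{\tr(C\rho)\mid\rho\in\reach^{\ge T}_\Sigma(\rho_0)\big\}
=\sum_{j=1}^n\lambda_j(C)\lambda_j(\rho_0).
\]
\end{itemize}
\end{thm}

Part (d) is the von Neumann type trace formula \cite[Cor.~1]{EDKS} cut off after $n$ terms. The
examples are extremal: the proof shows that \emph{every} system satisfying \eqref{eq:maj} for
states of rank at most $n$ obeys ``$\le$'' in (b), and that every system controllable up to rank
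$n$ obeys ``$\le$'' in (c). For $n=1$ our control is a rank-one projection, so the eigenbasis
assumption in Lonigro's implication cannot be dropped.

By (a) and (c), the rank condition is not sufficient for strong operator controllability. This
corrects the remark in \cite{EDKS} quoted above. It does not affect the main theorem of that paper,
which assumes controllability itself. The converse direction is settled by a short argument.

\begin{proposition}\label{prop:larc}
Let $H_0,\dots,H_m$ be bounded selfadjoint operators on $\cH$.
\begin{itemize}
\item[(a)] If $\Sigma_0$ is strongly operator controllable, then \eqref{eq:larc} holds.
\item[(b)] If all $H_j$ are compact and \eqref{eq:larc} holds, then
$\langle iH_0,\dots,iH_m\rangle_{\rm Lie}$ is norm dense in the compact skew-adjoint operators.
\end{itemize}
\end{proposition}

Part (a) disproves the conjecture in \cite[Sec.~1.2]{EDKS}, and (b) proves the implication left
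open at the same place.

Section~\ref{sec:model} constructs the system. Section~\ref{sec:idea} explains the mechanism and
derives Theorem~\ref{thm:main}(b)--(d) from two propositions. Appendix A treats the spectral
measure, Appendices B and C prove the two propositions, and Appendix D proves
Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:larc}.

\section{From Inner Functions via Singular Spectra to the Control System}\label{sec:model}

\subsection{A Singular Measure that is Flat on Small Scales}

The construction starts from a theorem of Smith and of Aleksandrov, Anderson and Nicolau. Recall
that a bounded holomorphic function on the unit disc is \emph{inner} if its boundary values have
modulus one almost everywhere.

\begin{lemma}[\cite{Smith,AAN}]\label{lem:inner}
There is a non-constant inner function $\theta$ with
\[
\lim_{|\zeta|\to1}\frac{(1-|\zeta|^2)\,|\theta'(\zeta)|}{1-|\theta(\zeta)|^2}=0 .
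\]
\end{lemma}

The connection between such functions and singular measures giving almost equal mass to adjacent
short intervals of equal length is developed in \cite{AAN}. We need a Hilbert space form of it.
Throughout, $J:=[-2,2]$, $z=\omega+iy$ with $\omega,y\in\R$, and $k_z(x):=(z-x)^{-1}$.

\begin{lemma}\label{lem:measure}
There is a finite singular Borel measure $\nu$ on $J$, without atoms and with $\nu([-1,1])>0$,
such that in $L^2(J,\nu)$, as $0\ne y\to0$ and uniformly in $\omega\in[-1,1]$,
\begin{itemize}
\item[(a)] $|\langle k_{\bar z},k_z\rangle|/\|k_z\|^2\to0$,
\item[(b)] $\|Ck_z\|/\|k_z\|\to0$ for every finite-rank operator $C$.
\end{itemize}
\end{lemma}

Fix $n$ and this measure. Define a function on $\R$ by
\[
b(x):=\beta\max\{1-|x|,0\},\qquad \beta:=(8n\,\nu(J))^{-1/2}.
\]
If $D$ denotes multiplication by $x$, then for $y\neq0$
\begin{equation}\label{eq:split}
(z-D)^{-1}b=b(\omega)k_z+g_z,\qquad g_z(x):=\frac{b(x)-b(\omega)}{z-x}.
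\end{equation}
The vector $g_z\in L^2(J,\nu)$ is also defined for real $z$, and $|g_z|\le\beta$ gives
$\|g_z\|\le(8n)^{-1/2}$. We approximate it by a Fourier transform, with the convention
$\hat r(z):=\int e^{izt}r(t)\,dt$.

\begin{lemma}\label{lem:kernel}
For $0<\varepsilon\le(8n)^{-1/2}$ there exist a finite dimensional subspace $F\subset L^2(J,\nu)$,
a continuous, compactly supported $r:\R\to F$, and $y_0>0$ such that
\[
\|g_z-\hat r(z)\|\le\varepsilon\quad\text{and}\quad\|\hat r(z)\|^2\le\frac1{2n}
\qquad\text{whenever }|\im z|\le y_0 .
\]
\end{lemma}

Both lemmas are proved in Appendix A.

\subsection{The Chain and its Effective Generators}

Let $E=\C^n$ have the orthonormal basis $e_1,\dots,e_n$, let $K:=L^2([-1,1],\nu)$, and put
$\cH:=E\oplus K$. We call $E$ the \emph{register} and $K$ the \emph{bath}. Write $P$ for the
projection onto $E$, and extend $D$ by zero on $E$. Since $b>0$ holds $\nu$-almost everywhere on
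$[-1,1]$, the vector $b$ is cyclic for $D$ in $K$. With
\[
B_1:=\kb{e_1}{b},\qquad B_j:=\kb{e_j}{e_{j-1}}\quad(2\le j\le n),
\]
the system of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:model}
H_0:=D+\sum_{j=1}^n(B_j+B_j^\dagger),\qquad
H_1=V:=\sum_{j=1}^n\frac{j(j+1)}2\,\kb{e_j}{e_j}.
\end{equation}
List $e_n,\dots,e_1$ and then the Gram--Schmidt orthonormalization of $b,Db,D^2b,\dots$. In this
basis $H_0$ is a bounded Jacobi matrix and $H_1$ is supported on the first $n$ sites.

Let $\cS_0\subset\cS_V$ be the closures, in the operator norm on the trace class, of the
semigroups of channels generated by $\Sigma_0$ and $\Sigma_V$. The closure of a reachable set is
invariant under the corresponding semigroup. Averaging over fast controls, a standard device
(cf.~\cite{KBG}), lets us switch each link of the register separately.

\begin{lemma}\label{lem:average}
Let $t\ge0$, $1\le j\le n$ and $c\in\C$ with $|c|\le\frac12$. Then
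\[
\Ad_{\exp(-it(D+cB_j+\bar cB_j^\dagger))}\in\cS_0\qquad\text{and}\qquad
\Ad_{\exp(-itD)}\circ\, e^{-t\Gamma_V}\in\cS_V .
\]
\end{lemma}

\begin{proof}
Short strong pulses give $\Ad_{\exp(isH_1)}\in\cS_0$ for all $s\in\R$, and these channels commute
with $\Gamma_V$. Hence the semigroup generated by $-i\ad_{H(s)}-\gamma\Gamma_V$, where
\[
H(s):=e^{isH_1}H_0e^{-isH_1}=D+\sum_{k=1}^n(e^{iks}B_k+e^{-iks}B_k^\dagger),
\]
lies in $\cS_0$ for $\gamma=0$ and in $\cS_V$ for $\gamma=1$. By the Lie product formula, the
bounded generators with either property form a norm closed convex set. Averaging $H(s)$ against
the probability density $(1+ce^{-ijs}+\bar ce^{ijs})/2\pi$ on $[0,2\pi]$ gives
$D+cB_j+\bar cB_j^\dagger$. For the second claim take $c=0$, $\gamma=1$, and use $[D,V]=0$.
\end{proof}

For upper bounds on reachability, let $\mathcal U_T$ be the set of finite products of
\emph{kicks} $e^{-isH_1}$, $s\in\R$, and of factors $e^{-itH_0}$ whose times $t\ge0$ add up to $T$.

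\begin{lemma}\label{lem:mixture}
A state reached by $\Sigma_V$ from $\rho_0$ at time $T$ lies in the closed convex hull of
$\{U\rho_0U^\dagger\mid U\in\mathcal U_T\}$.
\end{lemma}

\begin{proof}
Here $\Gamma_V=\frac12\ad_{H_1}^2$. Thus $\exp(-t(iu\ad_{H_1}+\gamma\Gamma_V))$ is the average of
$\Ad_{\exp(-isH_1)}$ over a Gaussian variable $s$ of mean $ut$ and variance $\gamma t$. On each
interval of constant controls, split off $-i\ad_{H_0}$ by the Lie product formula.
\end{proof}

\section{Idea behind the Rank Threshold}\label{sec:idea}

The two properties of $\nu$ have opposite effects. Because $\nu$ is singular, a wave sent into
the bath keeps producing echoes, and their total is large enough for the register to absorb the
whole wave. The register can therefore catch $n$ vectors one after another, hold them, and
release them in prescribed shapes.

\begin{proposition}\label{prop:steer}
The system \eqref{eq:model} has the following properties.
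\begin{itemize}
\item[(a)] For orthonormal $n$-tuples $(v_j)$, $(w_j)$ in $\cH$ and $\varepsilon>0$ there is a
unitary $U$ with $Uv_j\in\C w_j$ for all $j$ and $\dist(\Ad_U,\cS_0)<\varepsilon$.
\item[(b)] If $\rank\rho_0\le n$ and $\rho\prec\rho_0$, then
$\rho\in\overline{\reach_{\Sigma_V}(\rho_0)}$.
\end{itemize}
\end{proposition}

Because $\nu$ is flat on small scales, the echo on any single long time scale $T$ is weak. More
precisely, put $z=\omega+i/T$. Waves emitted in the past are represented by the vectors $k_z$,
and waves to be absorbed in the future by the vectors $k_{\bar z}$. These are almost orthogonal by
Lemma~\ref{lem:measure}(a). Anything that connects fixed initial and final vectors must therefore
stay near the register for most of the time. We shall see that there is room for only $n$ vectors
to do so.

\begin{proposition}\label{prop:bottleneck}
For any two orthonormal families $\psi_1,\dots,\psi_N$ and $\varphi_1,\dots,\varphi_N$ in $\cH$,
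\[
\limsup_{T\to\infty}\ \sup_{U\in\mathcal U_T}\
\big\|\big(\langle\varphi_j,U\psi_k\rangle\big)_{j,k=1}^N\big\|_1\le n .
\]
\end{proposition}

This bound concerns long control times only. It becomes a bound for all times when the target is
chosen far in the past of the free evolution.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)--(d)]
Write $\rho_0=\sum_j\lambda_j\kb{\psi_j}{\psi_j}$ with $\lambda_j=\lambda_j(\rho_0)$ and orthonormal
$\psi_j$.

\emph{Part (d).} Write $C=\sum_jc_j\kb{\varphi_j}{\varphi_j}$ in the same way. For ``$\ge$'', let
the drift act for time $T$ and then use Proposition~\ref{prop:steer}(a) to move
$e^{-iTH_0}\psi_j$ towards $\C\varphi_j$ for $j\le n$.

For ``$\le$'', truncate both spectral sums after $N\ge n$ terms. This changes
$\tr(CU\rho_0U^\dagger)$ by an amount that tends to zero as $N\to\infty$, uniformly in $U$. So we
may assume $c_j=\lambda_j=0$ for $j>N$. Let $P_k$ and $Q_l$ project onto the spans of
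$\varphi_1,\dots,\varphi_k$ and $\psi_1,\dots,\psi_l$. Then
\[
\tr(CU\rho_0U^\dagger)=\sum_{k,l=1}^N(c_k-c_{k+1})(\lambda_l-\lambda_{l+1})\,\|P_kUQ_l\|_{\rm HS}^2 .
\]
Since $P_kUQ_l$ is a contraction,
$\|P_kUQ_l\|^2_{\rm HS}\le\min\{k,l,\|P_NUQ_N\|_1\}$. By Proposition~\ref{prop:bottleneck} this is
at most $\min\{k,l,n\}+o(1)$, uniformly in $U\in\mathcal U_T$ as $T\to\infty$. With
$\min\{k,l,n\}$ inserted, the double sum equals $\sum_{j\le n}c_j\lambda_j$.
Lemma~\ref{lem:mixture} transfers the bound to $\Sigma_V$, and hence to $\Sigma_0$.

\emph{``$\ge$'' in (b) and (c).} Put $\rho_T:=e^{iTH_0}\rho_0e^{-iTH_0}$. If
$\sigma\in\reach_{\Sigma_V}(\rho_0)$, then $\sigma':=e^{-iTH_0}\sigma e^{iTH_0}$ lies in
$\reach^{\ge T}_{\Sigma_V}(\rho_0)$. As $\rho_0-\sigma'$ is traceless,
\[
\|\rho_T-\sigma\|_1=\|\rho_0-\sigma'\|_1\ge2\tr\big(Q_N(\rho_0-\sigma')\big)
\]
for every $N\ge n$. Apply (d) with $C=Q_N$ and then let $N\to\infty$. This gives
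\[
\liminf_{T\to\infty}\ \dist\big(\rho_T,\reach_{\Sigma_V}(\rho_0)\big)\ge2\sum_{j>n}\lambda_j .
\]
Both lower bounds follow, since $\rho_T$ lies in the unitary orbit of $\rho_0$.

\emph{``$\le$'' in (b) and (c).} Put $s:=\sum_{j\le n}\lambda_j$ and
$\rho_0':=s^{-1}\sum_{j\le n}\lambda_j\kb{\psi_j}{\psi_j}$, so that $\rho_0-s\rho_0'\ge0$ has trace
$1-s$. If $\rho\prec\rho_0$, then also $\rho\prec\rho_0'$. By Proposition~\ref{prop:steer}(b), some
channel $\Phi$ of the system satisfies $\|\Phi(\rho_0')-\rho\|_1<\varepsilon$. Hence
$\|\Phi(\rho_0)-\rho\|_1\le\varepsilon+2(1-s)$. For (c), steer $\rho_0'$ close to
$U\rho_0'U^\dagger$ by Proposition~\ref{prop:steer}(a) and estimate the two remainders in the same
way.

Finally, $\rho\mapsto\sum_{j\le k}\lambda_j(\rho)$ is convex, continuous and unitarily invariant.
By Lemma~\ref{lem:mixture}, all states in $\overline{\reach_{\Sigma_V}(\rho_0)}$ are therefore
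majorized by $\rho_0$.
\end{proof}

\section{Conclusions and Outlook}

Once the drift may have continuous spectrum, the validity of \eqref{eq:maj} for all initial states
up to a given rank does not imply its validity for any state of higher rank. This remains so for
bounded nearest-neighbour Hamiltonians that satisfy the Lie algebra rank condition. The general
consequence for the Hausdorff distance is the elementary bound $2\sum_{j>n}\lambda_j(\rho_0)$, and
Theorem~\ref{thm:main} shows that one system attains it for all initial states at once.

The bath used here is designed for the purpose, and the noise acts on the register only. We have
not classified the spectral measures that produce a threshold. The proof of
Proposition~\ref{prop:steer} works for every compactly supported singular measure, whereas that of
Proposition~\ref{prop:bottleneck} uses flatness and a weak coupling $b$. It would be interesting
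to know whether a register of dimension $n$ can have a finite threshold larger than $n$, and what
happens for familiar chains with singular continuous spectrum, such as the Fibonacci chain.

\section*{Appendix A: The Spectral Measure}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
With $\theta$ from Lemma~\ref{lem:inner}, set
\[
M(z):=i\,\frac{1+\theta(\zeta)}{1-\theta(\zeta)},\qquad \zeta=\frac{z-i}{z+i}.
\]
This function maps the upper half-plane into itself. Its Herglotz representation provides
$a\ge0$ and a measure $\nu_0$ on $\R$, with $\int(1+x^2)^{-1}d\nu_0<\infty$, such that
\begin{equation}\label{eq:herglotz}
M'(z)=a+\int\frac{d\nu_0(x)}{(z-x)^2},\qquad
\frac{\im M(z)}y=a+\int\frac{d\nu_0(x)}{|z-x|^2}.
\end{equation}
The boundary values of $\theta$ are unimodular and different from $1$ almost everywhere. Thus
$\im M(\omega+i0)=0$ almost everywhere, and $\nu_0$ is singular. The quotient in
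Lemma~\ref{lem:inner} is the derivative of $\theta$ in the hyperbolic metric, so by conformal
invariance
\begin{equation}\label{eq:bloch}
\frac{y\,|M'(z)|}{\im M(z)}\to0\qquad(y\downarrow0),\ \text{uniformly in }\omega\in J .
\end{equation}
In particular $|\partial_y\log\im M|\le1/(2y)$ for small $y$. Integration gives constants
$c_1,c_2>0$ with
\[
c_1y^{1/2}\le\im M(\omega+iy)\le c_2y^{-1/2}\qquad(\omega\in J,\ y\text{ small}).
\]

Let $\nu$ be the restriction of $\nu_0$ to $J$. It has no atoms, because
$\nu([\omega-y,\omega+y])\le2y\im M(z)\le2c_2y^{1/2}$. For $|\omega|\le1$, the parts of the
integrals \eqref{eq:herglotz} over $\R\setminus J$ are uniformly bounded. Hence
\[
\langle k_{\bar z},k_z\rangle=M'(z)+O(1),\qquad \|k_z\|^2=\frac{\im M(z)}y+O(1)\to\infty
\]
uniformly. Together with \eqref{eq:bloch} this proves (a). The divergence at $\omega=0$ forces
$\nu([-1,1])>0$. For $h\in L^2(J,\nu)$ and $\delta>0$,
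\[
\frac{|\langle h,k_z\rangle|}{\|k_z\|}\le\|h\,1_{[\omega-\delta,\omega+\delta]}\|
+\frac{\|h\|\,\nu(J)^{1/2}}{\delta\,\|k_z\|}.
\]
Since $\nu$ has no atoms, the first term tends to zero with $\delta$, uniformly in $\omega$. This
proves (b). The case $y<0$ follows by complex conjugation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
By dominated convergence, $\omega\mapsto g_\omega$ is a continuous map $\R\to L^2(J,\nu)$ that
vanishes at infinity. Such a map is a uniform limit of finite sums of terms $\hat h(\omega)v$ with
$h\in C_c(\R)$ and $v\in L^2(J,\nu)$. So we can choose $F$ and $r$ with
$\sup_\omega\|g_\omega-\hat r(\omega)\|\le\varepsilon/2$.

As $y\to0$, we have $\hat r(z)\to\hat r(\omega)$ uniformly in $\omega$. Moreover
$|g_z(x)-g_\omega(x)|\le\beta|y|/|z-x|$, and the right side tends to zero in $L^2(J,\nu)$ uniformly
in $\omega$, again because $\nu$ has no atoms. This gives the first bound for small $|y|$. The
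second follows from $\|\hat r(z)\|\le\|g_z\|+\varepsilon\le2(8n)^{-1/2}$.
\end{proof}

\section*{Appendix B: Reachability up to Rank $n$}

The first lemma is a classical fact about dissipative rank-one perturbations (cf.~\cite{SF}). We
include a proof.

\begin{lemma}\label{lem:stable}
For $\kappa>0$ let $L:=-iD-\kappa\kb bb$ on $K$. Then $e^{tL}\chi\to0$ as $t\to\infty$, for every
$\chi\in K$.
\end{lemma}

\begin{proof}
The semigroup is contractive. With $v(t):=\langle b,e^{tL}b\rangle$ for $t\ge0$,
\begin{equation}\label{eq:energy}
\|b\|^2-\lim_{t\to\infty}\|e^{tL}b\|^2=2\kappa\int_0^\infty|v|^2dt .
\end{equation}
Extend $v$ by zero to $t<0$. In the upper half-plane the resolvent identity gives
$\hat v=h/(1+\kappa h)$, where $h(z):=i\langle b,(z-D)^{-1}b\rangle$ has positive real part. Thus
\[
0\le\re\hat v-\kappa|\hat v|^2=\frac{\re h}{|1+\kappa h|^2}\le\re h .
\]
So $|\hat v|\le1/\kappa$, and $\re\hat v\ge0$ is the Poisson integral of its boundary values. The
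measure $b^2d\nu$ is singular, so $\re h(\omega+i0)=0$ and $\re\hat v=\kappa|\hat v|^2$ almost
everywhere on $\R$. By Plancherel's theorem and monotone convergence,
\[
2\kappa\int_0^\infty|v|^2dt=\frac1\pi\int_\R\re\hat v\,d\omega
=\lim_{y\to\infty}y\re\hat v(iy)=v(0)=\|b\|^2 .
\]
Hence $e^{tL}b\to0$ by \eqref{eq:energy}. The vectors $\chi$ with $e^{tL}\chi\to0$ form a closed
$L$-invariant subspace containing $b$. It is therefore $D$-invariant, and equals $K$ by cyclicity.
\end{proof}

Next we imitate this damping by a tunable coupling. Absorbing a wave packet in this way is
familiar from quantum state transfer \cite{CZKM}.

\begin{lemma}\label{lem:catch}
For every unit vector $\psi\in\C e_1\oplus K$ and $\varepsilon>0$ there is a finite product $U$ of
unitaries $\exp(-it(D+cB_1+\bar cB_1^\dagger))$, with $t\ge0$ and $|c|\le\frac12$, such that
$\dist(U\psi,\C e_1)<\varepsilon$. The same holds with $-D$ in place of $D$.
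\end{lemma}

\begin{proof}
For $\psi(t)=a(t)e_1+\chi(t)$ the Schr\"odinger equation reads
\[
i\dot a=c\,\langle b,\chi\rangle,\qquad i\dot\chi=D\chi+\bar c\,a\,b .
\]
We may assume $a(0)\ne0$. Indeed, if $a$ vanished for all $t\ge0$ under $c\equiv\frac12$, then
$\langle b,e^{-itD}\chi(0)\rangle$ would vanish as well, and cyclicity would give $\psi=0$.

Choose $\kappa:=|a(0)|/(2\|b\|)$ and define
\[
\chi(t):=e^{tL}\chi(0),\qquad a(t):=\frac{a(0)}{|a(0)|}\sqrt{1-\|\chi(t)\|^2},\qquad
\overline{c(t)}:=-i\kappa\,\frac{\langle b,\chi(t)\rangle}{a(t)} .
\]
These functions solve both equations. Since $|a(t)|\ge|a(0)|$, we have $|c(t)|\le\frac12$. By
Lemma~\ref{lem:stable}, $\|\chi(t)\|<\varepsilon$ at some finite time. Up to that time, approximate
the continuous function $c$ uniformly by step functions with values in the same disc.

This argument and Lemma~\ref{lem:stable} use only that $D$ is bounded and that $b$ is cyclic with
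singular spectral measure. They therefore apply to $-D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}(a)]
Let $\mathcal G_\pm$ be the semigroup generated by the unitaries
$\exp(-it(\pm D+cB_j+\bar cB_j^\dagger))$ with $t\ge0$, $|c|\le\frac12$ and $1\le j\le n$. Then
$\mathcal G_-^\dagger=\mathcal G_+$, and the channels of $\mathcal G_+$ belong to $\cS_0$ by
Lemma~\ref{lem:average}. We claim that, for either sign, there are unitaries arbitrarily close in
norm to $\mathcal G_\pm$ which send each $v_j$ into $\C e_j$. The assertion follows by composing
such a unitary for $(v_j)$ and $\mathcal G_+$ with the adjoint of one for $(w_j)$ and
$\mathcal G_-$.

We treat $k=n,n-1,\dots,1$ in turn. Suppose that $v_j\in\C e_j$ already holds for $j>k$. Then
$v_k\in E_k\oplus K$, where $E_k:=\operatorname{span}\{e_1,\dots,e_k\}$. The generators with
$2\le j\le k$ preserve $E_k$ and $K$, and on $E_k$ they generate $SU(E_k)$. Use them to move $v_k$
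into $\C e_1\oplus K$. Then apply Lemma~\ref{lem:catch}, followed by a unitary on
$\C e_1\oplus K$ close to the identity which puts the vector exactly into $\C e_1$. Finally, move
$\C e_1$ to $\C e_k$ by the generators with $2\le j\le k$. All these operations fix
$e_{k+1},\dots,e_n$, and only $n$ small corrections occur in total.
\end{proof}

For part (b) we release the eigenvalues of the target one at a time. The bookkeeping is the usual
inductive step in proofs of the Schur--Horn theorem (cf.~\cite{GM,MOA}). We also use that theorem
itself: if $x\prec x'$ in $\R^d$, some Hermitian matrix has diagonal $x$ and eigenvalues $x'$.

\begin{proof}[Proof of Proposition~\ref{prop:steer}(b)]
Let $R:=\overline{\reach_{\Sigma_V}(\rho_0)}$ and $q_i:=\lambda_i(\rho)$. For $p\in\R_+^n$ let
$\mathcal O_k(p)$ consist of all operators
\begin{equation}\label{eq:orbit}
\sum_{j=1}^np_j\kb{v_j}{v_j}+\sum_{i=1}^kq_i\kb{w_i}{w_i},\qquad
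v_1,\dots,v_n,w_1,\dots,w_k\text{ orthonormal}.
\end{equation}
We show by induction that for every $k\ge0$ there is a decreasing $p\in\R^n_+$ with
\begin{equation}\label{eq:induction}
\mathcal O_k(p)\subset R\qquad\text{and}\qquad(q_{k+1},q_{k+2},\dots)\prec(p,0,0,\dots).
\end{equation}
This suffices, since $\mathcal O_k(p)$ contains a state within $2\sum_{i>k}q_i$ of $\rho$. For
$k=0$ take $p_j=\lambda_j(\rho_0)$ and use part (a).

Assume \eqref{eq:induction}. Put $p_{n+1}:=0$ and choose $j\le n$ with
$p_j\ge q_{k+1}\ge p_{j+1}$. The vector
\[
p':=(p_1,\dots,p_{j-1},\ p_j+p_{j+1}-q_{k+1},\ p_{j+2},\dots,p_{n+1})\in\R^n_+
\]
is decreasing and satisfies $(p',q_{k+1})\prec(p,0)$. Its $l$-th partial sum is at least
$lq_{k+1}$ for $l<j$, and equals $p_1+\dots+p_{l+1}-q_{k+1}$ for $j\le l\le n$. Hence
$(q_{k+2},q_{k+3},\dots)\prec(p',0,0,\dots)$. It remains to show $\mathcal O_{k+1}(p')\subset R$.

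First take $\sigma\in\mathcal O_{k+1}(p')$ with $v_j=e_j$ for all $j$, so that
$w_1,\dots,w_{k+1}\in K$. For $t>0$ put $w_i^t:=e^{itD}w_i$. Fix a Hermitian matrix with
eigenvalues $(p,0)$ and diagonal $(p',q_{k+1})$, and let $\sigma_t$ be the operator it defines in
the basis $e_1,\dots,e_n,w^t_{k+1}$. Then
\[
\sigma_t+\sum_{i\le k}q_i\kb{w_i^t}{w_i^t}\in\mathcal O_k(p)\subset R .
\]
Apply the channel $\Ad_{\exp(-itD)}\circ\,e^{-t\Gamma_V}$ of Lemma~\ref{lem:average}. The vectors
$e_1,\dots,e_n,w^t_{k+1}$ are eigenvectors of $V$ for distinct integers. So the off-diagonal
entries of $\sigma_t$ are multiplied by factors of at most $e^{-t/2}$, while each $w_i^t$ is moved
to $w_i$. The resulting states converge to $\sigma$ as $t\to\infty$, and thus $\sigma\in R$.

For general $\sigma\in\mathcal O_{k+1}(p')$, take $U$ from part (a) with $Ue_j\in\C v_j$. Then
$U^\dagger\sigma U$ has the form just treated. Hence $\dist(\sigma,R)<\varepsilon$ for every
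$\varepsilon>0$, which completes the induction.
\end{proof}

\section*{Appendix C: The Obstruction beyond Rank $n$}

\begin{proof}[Proof of Proposition~\ref{prop:bottleneck}]
We may assume $N>n$. Regard $\cH$ as a reducing subspace of $E\oplus L^2(J,\nu)$, where $D$, $H_0$
and $H_1$ are defined by the same formulas.

Let $K_-$ and $K_+$ be the spaces of vectors $\int f(s)e^{isD}b\,ds$, with $f$ continuous and
compactly supported in $(-\infty,0)$ and $(0,\infty)$, respectively. A vector orthogonal to either
space is orthogonal to all $D^kb$, so both are dense in $K$. By approximation and Gram--Schmidt we
may therefore assume $\psi_k\in E\oplus K_-$ and $\varphi_k\in E\oplus K_+$.

Fix $\varepsilon$, $F$ and $r$ as in Lemma~\ref{lem:kernel}, with
$\operatorname{supp}r\subset[-\tau,\tau]$ and $\tau>0$. Below, $O(\varepsilon)$ denotes a quantity
bounded by $c\varepsilon$ for all sufficiently large $T$ and all $U\in\mathcal U_T$, where $c$
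depends only on $n$ and $N$. The threshold for $T$ may depend on $\varepsilon$ and on the two
families. All $o(\cdot)$ terms are uniform in $U$. We write
$\operatorname{av}:=T^{-1}\int_0^T dt$, and $\|\cdot\|_2$ for the $L^2$-norm in $t\in\R$.

\medskip
\noindent\textbf{Step 1: Forward and backward solutions.}
Let $U(t)$ be the part of the product $U\in\mathcal U_T$ carried out up to time $t$. For members
$\psi$ and $\varphi$ of the two families, put $\psi(t):=U(t)\psi$ and
$\varphi(t):=U(t)U^\dagger\varphi$. Then
\begin{equation}\label{eq:constant}
\langle\varphi,U\psi\rangle=\langle\varphi(t),\psi(t)\rangle\qquad(0\le t\le T).
\end{equation}
Kicks act trivially on the bath. So the bath component $\chi$ of $\psi(t)$ is continuous and
solves $i\dot\chi=D\chi+fb$ with $f(t):=\langle e_1,\psi(t)\rangle$. The bath component
$\tilde\chi$ of $\varphi(t)$ solves the same equation with
$\tilde f(t):=\langle e_1,\varphi(t)\rangle$.

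Since $\chi(0)\in K_-$ and $\tilde\chi(T)\in K_+$, we can extend $f$ to $t<0$ by a fixed compactly
supported function, and $\tilde f$ to $t>T$ by a translate of one, so that on $[0,T]$
\begin{equation}\label{eq:duhamel}
\chi(t)=-i\int_{-\infty}^tf(s)e^{-i(t-s)D}b\,ds,\qquad
\tilde\chi(t)=i\int_t^\infty\tilde f(s)e^{-i(t-s)D}b\,ds .
\end{equation}
Set $f=0$ for $t>T$ and $\tilde f=0$ for $t<0$, and use \eqref{eq:duhamel} to define $\chi$ and
$\tilde\chi$ on all of $\R$. Then $|f|\le1$ and $\|\chi\|\le1$ for $t\ge0$. For $t<0$ both are
fixed bounded functions with bounded support. The mirror statements hold for $\tilde f$ and
$\tilde\chi$.

Introduce the weights $w(t):=e^{-t/T}$ and $\tilde w(t):=e^{-(T-t)/T}$, whose product is the
constant $e^{-1}$. For large $T$, each of $wf$, $w\chi$, $\tilde w\tilde f$, $\tilde w\tilde\chi$
has norm at most $\sqrt T$. With $z=\omega+i/T$, Eq.~\eqref{eq:duhamel} gives
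\[
\widehat{w\chi}(\omega)=\widehat{wf}(\omega)\,(z-D)^{-1}b,\qquad
\widehat{\tilde w\tilde\chi}(\omega)=\widehat{\tilde w\tilde f}(\omega)\,(\bar z-D)^{-1}b .
\]

\noindent\textbf{Step 2: The far field does not contribute.}
By \eqref{eq:split} we can write
\begin{equation}\label{eq:three}
w\chi=w\,(r*f)+X+Y,
\end{equation}
where the Fourier transforms of the three terms are $\widehat{wf}(\omega)$ times
\[
\hat r(z),\qquad b(\omega)k_z,\qquad g_z-\hat r(z),
\]
respectively. We call $r*f$ the near field and $X$ the far field. Plancherel's theorem and
Lemma~\ref{lem:kernel} give
\[
\|w(r*f)\|_2\le\sqrt T,\qquad \|Y\|_2\le\varepsilon\sqrt T,\qquad
\|X\|_2\le\|w\chi\|_2+\sup_\omega\|g_z\|\,\|wf\|_2\le2\sqrt T .
\]
Using $\bar z$ in place of $z$, we obtain
$\tilde w\tilde\chi=\tilde w(r*\tilde f)+\tilde X+\tilde Y$ with the same bounds.

The transforms of $X$ and $\tilde X$ vanish for $|\omega|>1$, and for $|\omega|\le1$ they are
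scalar multiples of $k_z$ and $k_{\bar z}$. Lemma~\ref{lem:measure} therefore yields
\begin{equation}\label{eq:far}
\int_\R\langle\tilde X,X\rangle\,dt=o(T),\qquad \|CX\|_2+\|C\tilde X\|_2=o(\sqrt T)
\end{equation}
for every fixed finite-rank operator $C$. Taking for $C$ the projection onto $F$ shows that the
pairings of a near field with a far field are $o(T)$ as well. Since $w\tilde w$ is constant,
\[
\frac1T\int_\R\langle\tilde\chi,\chi\rangle\,dt
=\frac1T\int_\R\langle r*\tilde f,r*f\rangle\,dt+O(\varepsilon).
\]
Outside $[0,T]$, both integrands are bounded and supported on a set of bounded length, uniformly
in $T$ and $U$. So we may restrict both integrals to $[0,T]$.

Let $A(t):\C^N\to E\oplus F$ have the columns $P\psi_k(t)+(r*f_k)(t)$, where $f_k$ belongs to
$\psi_k$. Define $\tilde A(t)$ in the same way from the $\varphi_k$. Averaging
\eqref{eq:constant} over $t$ now gives
\begin{equation}\label{eq:factor}
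\big(\langle\varphi_j,U\psi_k\rangle\big)_{j,k}
=\operatorname{av}\,\tilde A^\dagger A+O(\varepsilon).
\end{equation}
We shall prove
\begin{equation}\label{eq:goal}
\operatorname{av}\,\tr A^\dagger A\le n+O(\varepsilon).
\end{equation}
The same proof applies to $\tilde A$, with the backward quantities in place of the forward ones.
As $\|\tilde A^\dagger A\|_1\le\frac12(\tr\tilde A^\dagger\tilde A+\tr A^\dagger A)$, the matrix in
\eqref{eq:factor} then has trace norm at most $n+O(\varepsilon)$. Letting $T\to\infty$ and then
$\varepsilon\to0$ proves the proposition.

\medskip
\noindent\textbf{Step 3: A slowly varying Gram matrix.}
Put $\ell:=2\tau/\varepsilon$. There is a finite-rank operator $0\le\Pi\le\mathbf 1$ which is the
identity on $E\oplus F$ and satisfies $\|[H_0,\Pi]\|\le\varepsilon/\ell$. To see this, let $\Pi_k$
project onto $\sum_{j=0}^kH_0^j(E\oplus F)$ and put $\Delta_k:=\Pi_k-\Pi_{k-1}$, with
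$\Pi_{-1}:=0$. Then
\[
[H_0,\Pi_k]=\Delta_{k+1}H_0\Delta_k-\Delta_kH_0\Delta_{k+1}.
\]
The $\Delta_k$ are mutually orthogonal, so $\Pi:=p^{-1}\sum_{k=0}^{p-1}\Pi_k$ satisfies
$\|[H_0,\Pi]\|\le2\|H_0\|/p$. Take $p$ large. Note that $\Pi$ commutes with $H_1$ and $P$, that
$P\le\Pi$, and that $\Pi$ does not depend on $T$ or $U$.

Let $\Psi(t):\C^N\to\cH$ be the isometry with columns $\psi_k(t)$, and define
\[
G(t):=\Psi(t)^\dagger\Pi\Psi(t),\qquad S(t):=\Psi(t)^\dagger P\Psi(t).
\]
Kicks do not change $G$, and between kicks $\dot G=i\Psi^\dagger[H_0,\Pi]\Psi$. Therefore
\begin{equation}\label{eq:slow}
0\le S\le G\le\mathbf 1,\qquad\rank S\le n,\qquad
\|G(s)-G(t)\|\le\varepsilon\quad\text{if }|s-t|\le\ell .
\end{equation}
By \eqref{eq:three}, the columns of $\Pi^{1/2}\Psi-A=\Pi^{1/2}(\Psi-A)$ have the form
$w^{-1}\Pi^{1/2}(X+Y)$. On $[0,T]$ we have $w^{-1}\le e$, so \eqref{eq:far} gives
$(\operatorname{av}\|\Pi^{1/2}\Psi-A\|^2)^{1/2}=O(\varepsilon)$. Since $\Pi^{1/2}\Psi$ is a
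contraction, it follows that
\begin{equation}\label{eq:d}
d(t):=\|G(t)-A(t)^\dagger A(t)\|\qquad\text{satisfies}\qquad\operatorname{av}\,d=O(\varepsilon).
\end{equation}

\noindent\textbf{Step 4: Counting dimensions.}
Fix $t\in[\tau,T-\tau-\ell]$, and let a bar denote the mean over $[t,t+\ell]$. For a unit vector
$\xi\in\C^N$ put $f_\xi:=\sum_k\xi_kf_k$. On $[0,T]$,
\[
\|A\xi\|^2=\langle\xi,S\xi\rangle+\|r*f_\xi\|^2,\qquad
|f_\xi|^2=|\langle e_1,\Psi\xi\rangle|^2\le\langle\xi,S\xi\rangle\le1 .
\]
On $[t,t+\ell]$, the function $r*f_\xi$ depends only on the restriction of $f_\xi$ to
$[t-\tau,t+\ell+\tau]$. By Plancherel's theorem and Lemma~\ref{lem:kernel},
\[
\int_t^{t+\ell}\|r*f_\xi\|^2ds\le\frac1{2n}\int_{t-\tau}^{t+\ell+\tau}|f_\xi|^2ds
\le\frac1{2n}\int_t^{t+\ell}\langle\xi,S\xi\rangle\,ds+2\tau .
\]
Thus $\overline{A^\dagger A}\le(1+\frac1{2n})\bar S+\varepsilon\mathbf 1$. By \eqref{eq:slow} and the
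definition of $d$, the positive definite matrix $G_0:=G(t)+\varepsilon\mathbf 1$ satisfies
\begin{equation}\label{eq:sandwich}
S(s)\le G_0\quad(t\le s\le t+\ell),\qquad
G_0\le\Big(1+\frac1{2n}\Big)\bar S+(\bar d+3\varepsilon)\mathbf 1 .
\end{equation}

Let $Q$ project onto $n+1$ orthonormal eigenvectors of $G_0$ for its largest eigenvalues, and put
$Z:=QG_0^{-1/2}$. By the first inequality in \eqref{eq:sandwich}, each $ZS(s)Z^\dagger$ is a
positive contraction. Its rank is at most $n$, so $\tr(Z\bar SZ^\dagger)\le n$. Conjugating the
second inequality by $Z$ and taking traces gives
\[
n+1\le n+\frac12+\frac{(n+1)(\bar d+3\varepsilon)}{\lambda_{n+1}(G_0)} .
\]
Hence $\lambda_{n+1}(G(t))\le2(n+1)(\bar d+3\varepsilon)$. Because $G\le\mathbf 1$, we conclude
\[
\tr G(t)\le n+2N(n+1)(\bar d+3\varepsilon).
\]
Integrate this over $t\in[\tau,T-\tau-\ell]$. The integral of $\bar d$ is at most
$\int_0^Td(s)\,ds$. The omitted times have total length $2\tau+\ell$, and $\tr G\le N$ there. By
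\eqref{eq:d} we obtain $\operatorname{av}\tr G\le n+O(\varepsilon)$. Finally
$\tr A^\dagger A\le\tr G+Nd$, which proves \eqref{eq:goal}.
\end{proof}

\section*{Appendix D: The Lie Algebra Rank Condition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathfrak g:=\langle iH_0,iH_1\rangle_{\rm Lie}$. The map $\ad_{iH_1}^2$ annihilates $iD$ and
multiplies $i(B_j+B_j^\dagger)$ by $-j^2$. Applying real polynomials in this map to $iH_0$ shows
that each of these terms lies in $\mathfrak g$. One more commutator with $iH_1$ gives
$cB_j-\bar cB_j^\dagger\in\mathfrak g$ for all $c\in\C$.

For $\chi\in K$ put $X(\chi):=\kb{e_1}{\chi}-\kb{\chi}{e_1}$. Then $[iD,X(\chi)]=X(iD\chi)$, so
$X(\chi)\in\mathfrak g$ for all $\chi$ in the complex span of $b,Db,D^2b,\dots$. Thus $\mathfrak g$
contains $c\kb uv-\bar c\kb vu$ for all $c\in\C$ and all edges $\{u,v\}$ of a connected graph on
the Jacobi basis. Commutators along paths produce every finitely supported, traceless,
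skew-Hermitian matrix. These matrices are strongly dense in $\mathfrak u(\cH)$: truncate a given
operator to a large block and cancel its trace on a sufficiently distant basis vector.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:larc}]
In (a) let $\mathfrak g$ be the left side of \eqref{eq:larc}. In (b) let it be the norm closure of
$\langle iH_0,\dots,iH_m\rangle_{\rm Lie}$. Consider the group $\mathcal N$ of unitaries $U$ with
$U\mathfrak gU^\dagger=\mathfrak g$.

If $H$ is in the real span of $H_0,\dots,H_m,\mathbf 1$, then $\ad_{iH}$ preserves the norm closed
space $\mathfrak g$, so $e^{iH}\in\mathcal N$. On the unitary group with its strong topology, the
maps $U\mapsto UXU^\dagger$ and $U\mapsto U^\dagger XU$ are strongly continuous, and they are norm
continuous if $X$ is compact. Hence $\mathcal N$ is strongly closed in the unitary group.

In (a), $\mathcal N$ contains all propagators and is therefore the whole unitary group. In (b), we
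use that the bounded generators of the one-parameter subgroups of the strongly closed group
generated by these $e^{iH}$ form a strongly closed Lie algebra \cite[Prop.~2.4]{Keyl}. By
\eqref{eq:larc} this algebra is $\mathfrak u(\cH)$, so again $\mathcal N$ contains every unitary.

Suppose the conclusion fails. By the Hahn--Banach theorem there is a selfadjoint trace-class
operator $C\neq0$, of finite rank in case (a), with $\tr(CX)=0$ for all $X\in\mathfrak g$. Then
$\tr(UCU^\dagger X)=0$ for every unitary $U$. Since $\dim\cH=\infty$, the operator $C$ has unit
eigenvectors for two different eigenvalues $c\ne c'$. Choose $U$ to map them to a given
orthonormal pair $v,v'$, and compare with the same unitary followed by the exchange of $v$ and
$v'$. The difference of the two identities is
\[
(c-c')\big(\langle v,Xv\rangle-\langle v',Xv'\rangle\big)=0 .
\]
Any two unit vectors are orthogonal to a common third one, so every $X\in\mathfrak g$ is a multiple
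of the identity. In particular so is every $H_j$, which contradicts the hypothesis in both cases.
\end{proof}

\end{document}
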